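\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\blk}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The limits of explicit solutions in weighted\\
rank-constrained matrix approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1\le k<m\le n$. The Friedland--Torokhti formula minimizes $\|A-BXC\|_F$
over $m\times n$ matrices $X$ of rank at most $k$ by one eigenvalue problem of
order $m$. This covers approximation with positive entrywise weights when the
weight matrix has rank one. We show that for \emph{every} other positive weight
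matrix, and almost all real data, an exact formula built from arithmetic
operations, radicals and eigenvalue problems must use an eigenvalue problem of
order at least $\binom mk+4\lceil m/2\rceil\binom{m-2}{k-1}$. As a bound valid
for all such weights, this is best possible within a factor of two. For $m=n$,
the Galois group of the critical points is the full symmetric group.
\\[\baselineskip]
2020 Mathematics Subject Classification: 15A18, 12F10, 65F55.
\end{abstract}

\section{Introduction}

Fix integers $1\le k<m\le n$. For real or complex matrices of equal size, write
$X\circ Y$ for the entrywise product and $\ip XY:=\tr X^TY$ for the bilinear
pairing. For a real matrix $M$, let $\|M\|_F$ be its Frobenius norm,
$M^\dagger$ its Moore--Penrose inverse, and $M_k$ its singular value
decomposition (SVD) truncated after $k$ terms. Friedland and Torokhti
\cite{FT}, and earlier Sondermann \cite{So}, showed that
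\begin{equation}\label{ft}
X=B^\dagger(BB^\dagger AC^\dagger C)_kC^\dagger
\quad\mbox{solves}\quad
\min_{X\in\R^{m\times n},\ \rank X\le k}\|A-BXC\|_F .
\end{equation}
See \cite{CL,LL,WLL} for recent extensions.

We ask whether there is still a formula when a second term of the same kind,
such as $\lambda\|X\|_F^2$, is added to $\|A-BXC\|_F^2$. Under a full rank
assumption, this problem reduces (see Section 3) to a case of
\begin{equation}\label{wl}
\min_{X\in\R^{m\times n},\ \rank X\le k}\ \sum_{i,j}w_{ij}(a_{ij}-x_{ij})^2,
\end{equation}
where $W=[w_{ij}]$ has positive entries. If $\rank W=1$, then (\ref{wl}) is
solved by (\ref{ft}) with diagonal $B$ and $C$. Other weights are usually
handled by iteration \cite{MMH,SJ}.

Gillis and Glineur \cite{GG} proved that (\ref{wl}) is NP-hard when $W$ is part
of the input. This does not exclude a formula for a given $W$. The number
$d(W,k)$ of complex critical points of (\ref{wl}) for generic $A$ is called the
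Euclidean distance degree \cite{DH}. It equals $\binom mk$ when $\rank W=1$, and
it was studied for generic weights in \cite{OSS}. For $k=1$, it is at least $m$
for every inner product \cite{KM}. The case $\rank W=1$ shows that a large degree
is by itself no obstacle to a short formula. One has to know the Galois group.

Let $K\subseteq\C$ be a field. We call a number \emph{$r$-explicit over $K$} if
it lies in a field obtained from $K$ by finitely many adjunctions, each of a
radical or of a root of a polynomial of degree at most $r$. A matrix is
$r$-explicit if its entries are. This allows any number of arithmetic operations,
radicals, Moore--Penrose inverses, and spectral decompositions or SVDs of order
at most $r$, nested to any depth. Formula (\ref{ft}) gives a solution that is
$m$-explicit over the field of the data. The use of Galois groups for such
questions in optimization goes back to Bajaj \cite{Ba}, and computation with
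roots of bounded degree was considered in \cite{BD}.

\section{Main Result}

Put $Q(Y):=W\circ Y$ and define
$$
\Lambda:=\{(X,N)\in(\C^{m\times n})^2:\ \rank X=k,\ XN^T=0,\ X^TN=0\},
\qquad \pi(X,N):=Q(X)+N.
$$
The variety $\Lambda$ is the normal bundle of the manifold of matrices of rank
$k$. It is smooth and irreducible, of dimension $mn$. The fiber of $\pi$ over
$S=Q(A)$ consists of the complex critical points of (\ref{wl}) of rank $k$.
Outside a hypersurface, $\pi$ is a covering with $d(W,k)$ sheets. We denote its
monodromy group by $G(W,k)$. It is the Galois group of the normal closure of the
function field $\C(\Lambda)$ over $\C(S)$; see \cite{Ha}.

\begin{theo}\label{main}
Let $1\le k<m\le n$, and let $W\in\R^{m\times n}$ have positive entries and rank
at least two. Put
$$
D(m,k):=\binom mk+4\Big\lceil\frac m2\Big\rceil\binom{m-2}{k-1}.
$$
\begin{enumerate}
\item[(a)] We have $d(W,k)\ge D(m,k)$. If $m=n$, then $G(W,k)$ is the full
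symmetric group on $d(W,k)$ letters.
\item[(b)] Let $K\subset\C$ be a countable field containing the weights. Suppose
that the entries of $A\in\R^{m\times n}$ are algebraically independent over $K$,
as is the case for almost every $A$. If $r<D(m,k)$, then neither a solution of
(\ref{wl}) nor the minimal value is $r$-explicit over $K(A)$.
\end{enumerate}
\end{theo}

Since $K$ is arbitrary, part (b) permits any preprocessing of the weights.
The main point of the proof is to show that critical points collide one pair at a
time. For this we recover the colliding pair from the Jordan form of a matrix
built from the direction of the collision.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
We assume $m=n$ until Step 7. Permuting rows or columns of $W$, or multiplying
them by positive numbers, is a linear change of variables and does not affect $d$
or $G$. So we may assume that the leading $2\times2$ block of $W$ is nonsingular.

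\medskip
\noindent\emph{Step 1. The Hessian.}
Let $(X,N)\in\Lambda$ and $Q(A)=\pi(X,N)$. The objective at $X+Y$ exceeds its
value at $X$ by $\ip{Q(Y)}Y-2\ip NY$. Change bases by $Y\mapsto P_1YP_2$, and
transform $N$ and the values of $Q$ by $N\mapsto P_1^{-T}NP_2^{-T}$. We can
arrange that $X$, $N$ and the tangent vectors $Y$ at $X$ have the form
$$
X=\blk{\Theta^{-1}}000,\qquad N=\blk000{N_0},\qquad Y=\blk abc0 .
$$
The curve $X+tY+\diag(0,t^2c(\Theta^{-1}+ta)^{-1}b)$ has rank $k$. Along it, the
coefficient of $t^2$ in the objective is
\begin{equation}\label{hess}
H(Y):=\ip{Q(Y)}Y-2\ip{N_0}{c\Theta b}=\ip{Q(Y)}Y-2\ip N{YX^-Y},
\end{equation}
where $X^-$ is any matrix with $XX^-X=X$. If $\delta$ denotes the $(2,2)$ block
of $Q(Y)$, the coefficient of $t^3$ is
\begin{equation}\label{cubic}
2\ip\delta{c\Theta b}+2\ip{N_0}{c\Theta a\Theta b}.
\end{equation}

We also write $H$ for the symmetric bilinear form of (\ref{hess}). Along a curve
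in $\Lambda$ with image $S$, differentiation gives $\ip{\dot S}Y=H(\dot X,Y)$ for
every tangent vector $Y$. Hence $d\pi$ is singular exactly when $H$ is, and we
then call $(X,N)$ \emph{degenerate}. Moreover, $\ker H$ is orthogonal to the image
of $d\pi$. We call $(X,N)$ a \emph{fold} if $\ker H$ is a line on which
(\ref{cubic}) is not identically zero. In that case $\det H$ has nonzero
derivative along $\ker d\pi$, so $\pi$ has the local normal form
$(t,z)\mapsto(t^2,z)$.

By (\ref{hess}), a tangent vector $Z$ with blocks $a,b,c$ lies in $\ker H$ if and
only if
\begin{equation}\label{ker}
Q(Z)=\blk0{\Theta^Tc^TN_0}{N_0b^T\Theta^T}\delta
\end{equation}
for some $\delta$. For such $Z$ put
\begin{equation}\label{phi}
\Phi:=Z\,Q(Z)^T=\blk{(bN_0^T)(c\Theta)}{a\Theta bN_0^T+b\delta^T}0{(c\Theta)(bN_0^T)} .
\end{equation}
A change of bases replaces $\Phi$ by $P_1\Phi P_1^{-1}$. The two diagonal blocks
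in (\ref{phi}) have the same nonzero eigenvalues, with the same multiplicities.
Thus we have the following property.
\begin{quote}
(P) The column space $U$ of $X$ is invariant under $\Phi$. Each nonzero eigenvalue
of $\Phi$ has even algebraic multiplicity, half of which belongs to $\Phi|_U$.
\end{quote}

Suppose next that $X=X'\oplus X''$ and $N=N'\oplus N''$ in the original
coordinates. By (\ref{hess}), $H$ is the direct sum of the Hessians of the two
summands and of the form
\begin{equation}\label{off}
\ip{Q(F)}F+\ip{Q(E)}E-2\ip{N'}{F(X'')^-E}-2\ip{N''}{E(X')^-F}
\end{equation}
on the tangent vectors $\left[\begin{smallmatrix}0&F\\E&0\end{smallmatrix}\right]$.
Here and below, $Q$ acts on a block through the corresponding block of $W$.

\medskip
\noindent\emph{Step 2. The bound on the degree.}
First let $m=2$. After scaling,
$W=\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$ with
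$0<\rho\ne1$. In the coordinates $z_{1,2}=(x_{11}\pm x_{22})/\sqrt2$ and
$z_{3,4}=\sqrt{\rho/2}\,(x_{12}\mp x_{21})$ we have
$$
\ip{Q(X)}X=\sum_jz_j^2,\qquad 2\det X=\sum_j\alpha_jz_j^2,\qquad
(\alpha_j)=(1,-1,\rho^{-1},-\rho^{-1}).
$$
The $\alpha_j$ are distinct. As $N$ is a multiple $\lambda$ of the gradient of
$\det$, the points of $\Lambda$ are the pairs $(z,\lambda)$ with $z\ne0$ and
$\sum\alpha_jz_j^2=0$, and $\pi$ has the coordinates $(1+\lambda\alpha_j)z_j$.
Expanding the bordered Jacobian, we see that $(z,\lambda)$ is degenerate exactly
when
\begin{equation}\label{J}
J(z,\lambda):=\sum_j\alpha_j^2z_j^2\prod_{i\ne j}(1+\lambda\alpha_i)=0 .
\end{equation}
Note that $J(z,-1/\alpha_j)$ is a nonzero constant times $z_j^2$.

Let $S$ be a generic diagonal matrix, and take $j\in\{3,4\}$,
$\lambda=-1/\alpha_j$ and $z_{7-j}=0$. Then $S$ determines $z_1,z_2$, and the
equation $\det X=0$ gives two nonzero values of $z_j$. This yields four
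nondegenerate points over $S$ that are not diagonal.

Now let $m$ be arbitrary. We use the following extension property.
\begin{quote}
(E) Take a nondegenerate point $(uv^T,N')$ for a principal $2\times2$ block, and a
set $I$ of $k-1$ of the other indices. Extend $uv^T$ by diagonal entries
$\sigma_l$ for $l\in I$, and extend $N'$ by diagonal entries $\nu_l$ at the
remaining indices. For generic $\sigma_l,\nu_l$, the resulting point of $\Lambda$
is nondegenerate.
\end{quote}
Indeed, by (\ref{hess}) the Hessian splits into the given one, the terms
$w_{ll}y_{ll}^2$ with $l\in I$, and one form (\ref{off}) for each pair of diagonal
blocks. If one block of the pair is an index $l\in I$, this form tends, as
$\sigma_l\to\infty$, to a weighted sum of squares of free entries. If the pair
consists of the $2\times2$ block and an index $l\notin I$, then $F=\eta u$ and
$E=\xi v^T$, and the form is $c_1\eta^2+c_2\xi^2-2\nu_l\xi\eta$ with $c_1,c_2$
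independent of $\nu_l$. The other pairs carry no tangent vectors. So each summand
is generically nonsingular, which proves (E).

Call a pair of indices \emph{active} if the corresponding principal $2\times2$
block of $W$ is nonsingular, and let $e$ be the number of active pairs. Over a
generic diagonal $S$ there are $\binom mk$ diagonal points, nondegenerate by the
same splitting. By (E), each active pair gives $4\binom{m-2}{k-1}$ further
nondegenerate points, whose nonzero off-diagonal entries identify the pair. All
these points persist when $S$ is perturbed. Therefore
\begin{equation}\label{count}
d(W,k)\ge\binom mk+4e\binom{m-2}{k-1}.
\end{equation}
For each $l\ge3$ there are $i,j\in\{1,2\}$ with $w_{ij}w_{ll}\ne w_{il}w_{lj}$,
since otherwise the leading block would have rank one. So $\{i,l\}$ is active
either before or after the first two columns are interchanged. In one of the two
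orders, $e\ge1+\lceil(m-2)/2\rceil=\lceil m/2\rceil$. Hence $d(W,k)\ge D(m,k)$.

\medskip
\noindent\emph{Step 3. The degenerate points form an irreducible hypersurface.}
Let $\overline\Lambda$ be the closed set defined by $XN^T=0$, $X^TN=0$,
$\rank X\le k$ and $\rank N\le m-k$. Let $\Lambda^+$ be its open subset on which
$\rank X=k$ or $\rank N=m-k$. This is the union of two intersecting open sets,
each a normal bundle, so it is smooth and irreducible. The pairs with ranks $i$
and $j$ form a set of dimension $m^2-(m-i-j)^2$. Hence
\begin{equation}\label{small}
\dim(\overline\Lambda\setminus\Lambda^+)\le m^2-4 .
\end{equation}
Since $Q^{-1}\pi(X,N)=Q^{-1}(N)+X$, interchanging $X$ and $N$ identifies our map
with the one for the weights $1/w_{ij}$ and the rank $m-k$. This is the duality of
\cite{DH}. We may therefore assume that $2k\le m$.

Let $R\subset\Lambda^+$ be the hypersurface on which $d\pi$ is singular. We claim
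that $R$ is irreducible. The set $\Lambda^+\setminus\Lambda$ is an irreducible
hypersurface. It contains the real points $(0,N)$, at which the Hessian of the dual
problem is positive definite. So it is not a component of $R$, and it is enough to
consider $R\cap\Lambda$.

Suppose that $m=2$. If all $1+\lambda\alpha_j$ are nonzero, the numbers
$\alpha_j/(1+\lambda\alpha_j)$ are distinct. Then the quadrics (\ref{J}) and
$\det X=0$ meet in a smooth complete intersection curve in $\mathbb P^3$, which is
irreducible. For no $\lambda$ does $J$ vanish on the whole quadric $\det X=0$.
Hence every component of $R$ dominates the $\lambda$-line, and $R$ is irreducible.

Suppose that $m\ge3$, so that $m-k\ge2$. The column and row spaces of $X$ make
$\Lambda$ a bundle, with irreducible fibers, over a product $\mathcal G$ of two
Grassmannians. A component of $R$ that does not dominate $\mathcal G$ contains all
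the fibers over a hypersurface of $\mathcal G$. Consider the surface
$\mathbb P^1\times\mathbb P^1\subset\mathcal G$ obtained in (E) from the leading
block, a fixed $I$, and variable $u,v$. It is a product of Pl\"ucker lines, so it
meets every hypersurface of $\mathcal G$. But for each $z\ne0$ the polynomial
$J(z,\cdot)$ is nonzero. By (E), every fiber over this surface contains a
nondegenerate point. Thus every component of $R$ dominates $\mathcal G$.

Use the standard affine chart of $\mathcal G$, with coordinates $g$, centered at
the pair of spaces spanned by the first $k$ unit vectors. There $\det H$ is a
polynomial $p(g;\Theta,N_0)$ of degree at most $4k(m-k)$ in $(\Theta,N_0)$. Put
$p_0:=p(0;\cdot,\cdot)$. On diagonal matrices $\Theta=\diag(\theta_i)$ and
$N_0=\diag(\nu_l)$, it is a nonzero constant times
\begin{equation}\label{prod}
\prod_{i\le k<l}\Big(1-\frac{\theta_i\nu_l}{\sqrt{w_{il}w_{li}}}\Big)
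\Big(1+\frac{\theta_i\nu_l}{\sqrt{w_{il}w_{li}}}\Big).
\end{equation}
This has the full degree $4k(m-k)$. So each factor of $p$ keeps its degree in
$(\Theta,N_0)$ when we put $g=0$, and again when we restrict to diagonal matrices.
It remains to show that $p_0$ is irreducible.

For a matrix $M$ of indeterminates of order $q\ge2$, the polynomial
$\det(I-M^TM)$ is irreducible. Indeed, on diagonal matrices it keeps its degree and
splits into $2q$ distinct linear factors. The connected group $SO_q\times SO_q$
preserves each irreducible factor, while its signed permutations act transitively
on these $2q$ linear factors.

Let $f$ be an irreducible factor of $p_0$. Its restriction to diagonal matrices
contains a factor of (\ref{prod}), say with indices $i,l$. Put $\theta_i=1$ and
set all other entries of $\Theta$ to zero. Then $p_0$ becomes a constant times
$\det(I-M^TM)$, where $M$ is $N_0$ with rescaled rows and columns, and $f$ becomes
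a nonconstant divisor of it. So $f$ accounts for all the factors of (\ref{prod})
with this $i$. If $k\ge2$, the same argument with $\Theta$ and $N_0$ interchanged
shows that, for each $l$, it accounts for all the factors with that $l$. Hence
$\deg f=\deg p_0$, and the claim is proved.

\medskip
\noindent\emph{Step 4. A fold whose kernel determines its column space.}
For $j=1,\ldots,k$ we construct a real fold for the rank $j$ problem on the leading
$2j\times2j$ block of $W$, with the following properties. The four leading entries
of its kernel vector $Z$ are nonzero, and $\Phi$ consists of $j$ Jordan blocks of
order two with distinct nonzero eigenvalues.

For $j=1$, normalize the weights as in Step 2 and take
$$
Z=\blk s1{-1}{s^{-1}},\qquad
\Phi=ZQ(Z)^T=\blk{s^2+\rho}{s^{-1}-\rho s}{\rho s^{-1}-s}{s^{-2}+\rho}.
$$
The discriminant of $\Phi$ is $(s^2+s^{-2}+2\rho)^2-8(1+\rho^2)$. At $s=1$ it
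equals $-4(1-\rho)^2<0$, so it vanishes at some $s>1$. For this $s$ we have
$\Phi=\mu I+L$ with $\mu>0$, $L\ne0$ and $L^2=0$. Put $X=LZ$ and
$N^T=\mu Z^{-1}L$. Then
$$
XN^T=0,\qquad N^TX=0,\qquad ZN^T=XQ(Z)^T,\qquad N^TZ=Q(Z)^TX .
$$
In the bases of Step 1, the last two equations say that $Z$ is tangent and
satisfies (\ref{ker}). All blocks are now scalars. By (\ref{phi}), both
$bN_0c\Theta$ and $b(a\Theta N_0+\delta)$ are nonzero. So (\ref{cubic}), which
equals $2c\Theta b(\delta+a\Theta N_0)$, is nonzero. The real form $H$ in three
variables is positive definite on the plane $c=0$, so its kernel is a line. Thus
$(X,N)$ is a fold with the required properties.

Suppose that $(X',N')$, $Z'$ and $\Phi'$ have been constructed for some $j<k$.
Note that $Z'$ and $Q(Z')$ are invertible. For $F\in\R^{2j\times2}$ and
$E\in\R^{2\times2j}$, regarded as the off-diagonal blocks of a matrix of order
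$2j+2$, put
$$
\Delta:=Q(EZ'^{-1}F)-Q(E)\,Q(Z')^{-1}Q(F).
$$
Let $i,l\in\{2j+1,2j+2\}$. The entry of $\Delta$ in position $(i,l)$ is a bilinear
form in a row of $E$ and a column of $F$, with matrix
$$
w_{il}Z'^{-1}-\diag(w_{i1},\ldots,w_{i,2j})\,Q(Z')^{-1}\diag(w_{1l},\ldots,w_{2j,l}).
$$
If this matrix were zero, we would have $w_{pq}=w_{pl}w_{iq}/w_{il}$ whenever
$Z'_{pq}\ne0$. The leading $2\times2$ block of $W$ would then be singular. So we
can fix $E$ and $F$ such that all four entries of $\Delta$ are nonzero.

Consider the point $X=X'\oplus\diag(\sigma,0)$, $N=N'\oplus\diag(0,\nu)$, with
$\sigma>0$ large and $\nu>0$ small. The form (\ref{off}) and the Hessian of the
second summand are positive definite. Hence $(X,N)$ is a fold with kernel vector
$Z_0=Z'\oplus0$. We move it by the matrices
$$
P_1=\blk I{-\varepsilon(Q(E)Q(Z')^{-1})^T}{\varepsilon EZ'^{-1}}I,\qquad
P_2=\blk I{\varepsilon Z'^{-1}F}{-\varepsilon(Q(Z')^{-1}Q(F))^T}I .
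$$
The Hessian at $(P_1XP_2,\,tP_1^{-T}NP_2^{-T})$ is equivalent to the Hessian at
$(X,tN)$ with $Q$ replaced by $Q_\varepsilon(Y):=P_1^TQ(P_1YP_2)P_2^T$. We work
with the latter. Block multiplication gives
\begin{equation}\label{qe}
Q_\varepsilon(Z_0)=
\blk{Q(Z')+O(\varepsilon^2)}{O(\varepsilon^3)}{O(\varepsilon^3)}{\varepsilon^2\Delta}.
\end{equation}
As a function of $t$, this Hessian is a real symmetric pencil that is positive
definite at $t=0$. For $\varepsilon=0$ it has the simple eigenvalue $t=1$. So there
are an analytic eigenvalue $t(\varepsilon)$ and an analytic kernel vector
$Z(\varepsilon)$, which we normalize by $\ip{Z(\varepsilon)-Z_0}{Z_0}=0$. Since
(\ref{qe}) has no term of order $\varepsilon$,
$$
t(\varepsilon)=1+O(\varepsilon^2),\qquad
Z(\varepsilon)=Z_0+\varepsilon^2Z_2+O(\varepsilon^3).
$$

Compare the terms of order $\varepsilon^2$ in the kernel equation, using the
splitting of $H$. Since (\ref{off}) is nonsingular, the off-diagonal blocks of
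$Z_2$ vanish. Its last diagonal block
$\Sigma=\left[\begin{smallmatrix}a&b\\c&0\end{smallmatrix}\right]$ satisfies
$$
w''_{11}a+\Delta_{11}=0,\qquad w''_{12}b+\Delta_{12}=\kappa c,\qquad
w''_{21}c+\Delta_{21}=\kappa b .
$$
Here $\kappa=\nu/\sigma$, the $w''_{pq}$ are the weights of the last block, and
indices are counted within that block. Therefore
$$
\Psi:=\Sigma\,(Q(\Sigma)+\Delta)^T=\blk{\kappa bc}{b(\kappa a+\Delta_{22})}0{\kappa bc}.
$$
We take $\kappa$ so small that $b$, $c$ and $\kappa a+\Delta_{22}$ are nonzero.
Then $\Psi$ is similar to a nonsingular Jordan block.

The matrix $\Phi$ of the moved point is similar to
$$
Z(\varepsilon)\,Q_\varepsilon(Z(\varepsilon))^T=
\blk{\Phi'+O(\varepsilon^2)}{O(\varepsilon^3)}{O(\varepsilon^3)}
{\varepsilon^4\Psi+O(\varepsilon^5)}.
$$
As $\Phi'$ is invertible, removing the off-diagonal blocks by a similarity changes
the diagonal blocks by $O(\varepsilon^6)$. So $\Phi$ is similar to
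$(\Phi'+O(\varepsilon^2))\oplus\varepsilon^4(\Psi+O(\varepsilon))$. For small
$\varepsilon\ne0$, this matrix is invertible, its eigenspaces are lines, and its
eigenvalues form $j+1$ disjoint clusters of two. By (P), each cluster is one double
eigenvalue. Being a fold is an open condition among degenerate points, and the four
leading entries of the kernel vector remain nonzero. This completes the induction.

Finally, border the fold for $j=k$ with zeros to get matrices of order $m$. The
form (\ref{off}) is then positive definite. We obtain a real fold in $R$ such that
\begin{enumerate}
\item[(i)] $\Phi$ has $k$ distinct nonzero eigenvalues, each with a
one-dimensional eigenspace;
\item[(ii)] $\ip{Q(Z)}Z\ne0$;
\item[(iii)] the form $\ip{Q(Y)}Y$ is nonsingular on the matrices with columns in
$U$.
\end{enumerate}
The last two statements hold because the point is real. These conditions are
constructible and, in view of (P), open in $R$. Since $R$ is irreducible, a generic
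point of $R$ is a fold satisfying (i)--(iii). By (P) and (i), its column space $U$
is the sum of the $k$ eigenspaces in (i). So $U$ is determined by the line $\C Z$.

\medskip
\noindent\emph{Step 5. The group contains a transposition.}
The closure $\Gamma$ of $\pi(R)$ is an irreducible hypersurface. Let $S_0$ be a
generic point of $\Gamma$. Every point of $R$ over $S_0$ is a fold satisfying
(i)--(iii), and by Step 1 its kernel is the normal line $\C Z$ of $\Gamma$ at
$S_0$. Hence any two such points $(X_1,N_1)$ and $(X_2,N_2)$ have the same $U$.
The matrix $Q(X_1-X_2)=N_2-N_1$ is orthogonal to all matrices with columns in $U$,
so $X_1=X_2$ by (iii). Thus exactly one point of $R$ lies over $S_0$.

We next show that no sheet of $\pi$ escapes to infinity at $S_0$. Choose local
coordinates $(h,y)$ near $S_0$ in which $\Gamma=\{h=0\}$. On each sheet, $X$ is a
Puiseux series in $h$ with coefficients holomorphic in $y$. Suppose that its
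leading term is $h^{-\omega}V(y)$ with $\omega>0$. The function
$v:=\ip{Q(X)}X-2\ip SX$ on $\Lambda$ satisfies
\begin{equation}\label{dv}
dv=-2\ip N{dX}-2\ip X{dS}=-2\ip X{dS}.
\end{equation}
Therefore
$\partial_h\ip X{\partial_{y_i}S}=\partial_{y_i}\ip X{\partial_hS}$ for all $i$.
The coefficient of $h^{-\omega-1}$ in this identity shows that $V$ is normal to
$\Gamma$, hence a multiple of $Z$. On the other hand $\ip{Q(X)}X=\ip SX$, because
$\ip NX=0$. The coefficient of $h^{-2\omega}$ gives $\ip{Q(V)}V=0$, contrary to
(ii).

So every sheet has a limit in $\overline\Lambda$ at $S_0$. By (\ref{small}), the
limit lies in $\Lambda^+$. Two sheets meet at the fold, and the others tend to
points at which $\pi$ is a local isomorphism. Hence a small loop around $\Gamma$
acts as a transposition.

\medskip
\noindent\emph{Step 6. The group contains all transpositions.}
Call two points of a generic fiber equivalent if they are equal or if their
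transposition belongs to $G=G(W,k)$. This is a $G$-invariant equivalence relation.
We must show that it has one class.

The rational functions on $\Lambda^+$ that are constant on classes form a field,
whose degree over $\C(S)$ is the number of classes. Let $\mathcal A$ be the ring of
those that are regular on $\Lambda^+$. Each element of the field becomes integral
over $\C[S]$ after multiplication by a suitable nonzero polynomial in $S$. It is
then regular, because $\Lambda^+$ is smooth. So it suffices to prove that
$\mathcal A=\C[S]$.

The scaling $(X,N)\mapsto(tX,tN)$ is continuation along a path from $S$ to $tS$,
so it maps classes to classes. Hence $\mathcal A$ is spanned by homogeneous
functions. It contains no nonzero function of negative degree. Indeed, if
$\rank X=k$ and $\rank N=m-k$, then $(sX,tN)\in\Lambda^+$ for all
$(s,t)\ne(0,0)$, and a regular function on $\C^2\setminus\{0\}$ is a polynomial.

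Let $f\in\mathcal A$. Outside $R$ the entries of $S$ are local coordinates, so
$\partial f/\partial s_{ij}$ is regular there and constant on classes. At a generic
point of $R$, the two sheets that meet are equivalent by Step 5. Near that point,
$f$ is therefore even in the fold coordinate $t$, that is, a holomorphic function
of $S$. So $\partial f/\partial s_{ij}$ has no pole along $R$. A rational function
on a smooth variety with no pole along any hypersurface is regular. Hence
$\partial f/\partial s_{ij}\in\mathcal A$.

If $f\in\mathcal A$ is homogeneous of degree $q$, its derivatives of order $q+1$
lie in $\mathcal A$ and have degree $-1$. They vanish, so $f$ is a polynomial in
$S$. This proves (a) for $m=n$.

\medskip
\noindent\emph{Step 7. Conclusion.}
Let $m\le n$. Choose $m$ columns of $W$ that form a matrix $W'$ of rank at least
two, and put $d':=d(W',k)\ge D(m,k)\ge6$. Extend generic data of the square
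problem, and its $d'$ critical points, by zero columns. The Hessian acquires the
summand $\ip{Q(Y)}Y$ on the matrices supported on the new columns and having
columns in $U$. This summand is nonsingular at real points, and hence generically.
So the $d'$ points extend to sheets of the rectangular problem, and
$d(W,k)\ge d'$.

Every permutation of these points is produced by a loop of generic square data.
Move the loops slightly, keeping a common base point, into the set over which the
rectangular map $\pi$ is a covering. This does not change their action on the $d'$
sheets. Hence the symmetric group $\mathfrak S_{d'}$ is a section of $G(W,k)$, that
is, a quotient of a subgroup.

Let $A$ be as in (b), and let $X$ solve (\ref{wl}). Then $\rank X=k$, since
otherwise we could improve $X$ by correcting one entry. Put $S=Q(A)$ and
$N=S-Q(X)$. The point $(X,N)\in\Lambda$ has transcendence degree $mn$ over $K$.
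So $K(A,X)/K(A)$ is isomorphic to the extension of function fields
$K(\Lambda)/K(S)$. The minimal value is $v+\ip{Q(A)}A$, and it generates the same
extension: the derivations $\partial/\partial s_{ij}$ preserve $K(S,v)$, so this
field contains the entries of $X$ by (\ref{dv}). The Galois group of the normal
closure contains $G(W,k)$. It therefore has the simple alternating group
$\mathfrak A_{d'}$ as a section.

Consider now a tower of fields as in the definition of $r$-explicit numbers. Each
composition factor of the Galois group of its normal closure is cyclic or a section
of $\mathfrak S_r$. A simple section of a finite group is a section of one of its
composition factors. So if the tower contains the entries of $X$, or the minimal
value, then $d'!/2\le r!$. This forces $r\ge d'\ge D(m,k)$.
\hfill$\Box$

\medskip
The theorem concerns exact formulas. It gives no lower bound on the cost of
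approximating the solution numerically.

\section{Examples}

Our first example is the two-term version of (\ref{ft}),
\begin{equation}\label{two}
\min_{X\in\R^{m\times n},\ \rank X\le k}\
\|A_1-B_1XC_1\|_F^2+\|A_2-B_2XC_2\|_F^2 ,
\end{equation}
where all matrices are real, $B_1$ has full column rank, and $C_1$ has full row
rank. Choose invertible $P_1,P_2$ such that
$$
P_1^TB_1^TB_1P_1=I,\qquad P_1^TB_2^TB_2P_1=\diag(\beta_i),
$$
$$
P_2C_1C_1^TP_2^T=I,\qquad P_2C_2C_2^TP_2^T=\diag(\gamma_j).
$$
Up to an additive constant, the substitution $X=P_1YP_2$ turns (\ref{two}) into
(\ref{wl}) with
$$
w_{ij}=1+\beta_i\gamma_j,\qquad S=P_1^T(B_1^TA_1C_1^T+B_2^TA_2C_2^T)P_2^T .
$$
The $2\times2$ minors of $W$ are $(\beta_i-\beta_{i'})(\gamma_j-\gamma_{j'})$. If
$B_2^TB_2$ is a multiple of $B_1^TB_1$, or $C_2C_2^T$ is a multiple of $C_1C_1^T$,
then $\rank W=1$ and formula (\ref{ft}) solves the problem. In every other case,
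for each $A_2$ and almost every $A_1$, the solution is not $r$-explicit over the
field of the data for any $r<D(m,k)$. To see this, let $K$ be generated by the
entries of $A_2,B_i,C_i,P_i$. The affine map $A_1\mapsto S$ is onto. So for almost
every $A_1$, the entries of $S$ are algebraically independent over $K$, and
$K(A_1)$ is purely transcendental over $K(S)$. This leaves the Galois group in
Step 7 unchanged.

Second, take $B$ of full column rank, $C$ of full row rank and $\lambda>0$, and
consider the Tikhonov regularization of (\ref{ft}),
$$
\min_{X\in\R^{m\times n},\ \rank X\le k}\ \|A-BXC\|_F^2+\lambda\|X\|_F^2 .
$$
This is (\ref{two}) with $A_2=0$, $B_2=\sqrt\lambda\,I$ and $C_2=I$. It is solved
by an SVD if $B^TB$ or $CC^T$ is a scalar matrix; compare the one-sided problem in
\cite{CCO}. Otherwise the lower bound holds for almost every $A$, however small
$\lambda$ is. For $m=n=20$ and $k=10$, an SVD of order $20$ suffices when
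$\lambda=0$. When $\lambda>0$ and neither matrix is scalar, an exact formula needs
an eigenvalue problem of order at least $D(20,10)=2{,}129{,}556$.

The last example shows that the bound cannot be doubled. Let $w_{11}=1+t$, where
$-1<t\ne0$, and let all other weights be $1$. We claim that
\begin{equation}\label{one}
d(W,k)=\binom mk+4(m-1)\binom{m-2}{k-1}.
\end{equation}
The $m-1$ pairs $\{1,l\}$ are active, so the inequality $\ge$ follows from
(\ref{count}) and Step 7.

For the reverse inequality, take a generic $S$ and put
$M(\lambda):=S-\lambda e_1e_1^T$, where $e_1$ denotes a first unit vector. Let
$s_1(\lambda),\ldots,s_m(\lambda)$ be the eigenvalues of $MM^T$, and write
$s_I:=\sum_{i\in I}s_i$ for $|I|=k$. A point $(X,N)$ over $S$ satisfies
$X+N=M(\lambda)$ with $\lambda=tx_{11}$. It is a generic point of $\Lambda$, so the
$s_i(\lambda)$ are distinct and $X=\Pi_IM$ for the spectral projection $\Pi_I$ of
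$MM^T$ belonging to some $I$. Since $s_I'=-2x_{11}$, the number $d(W,k)$ is at most
the number of zeros, with multiplicity, of the rational function
$$
\varphi(\lambda):=\prod_{|I|=k}\big(2\lambda+ts_I'(\lambda)\big).
$$

The characteristic polynomial of $MM^T$ is quadratic in $\lambda$, and its
coefficient of $\lambda^2$ has degree $m-1$. So as $\lambda\to\infty$, one
eigenvalue is $\lambda^2+O(\lambda)$ and the others stay bounded. Hence $\varphi$
grows exactly like $\lambda^{\binom mk}$, and the discriminant
$\prod_{i<j}(s_i-s_j)^2$ has degree at most $4(m-1)$.

Finite poles of $\varphi$ occur only at zeros of the discriminant. Around a zero of
order $q$, the eigenvalues undergo a product of at most $q$ transpositions. The sets
$I$ then undergo a product of at most $q\binom{m-2}{k-1}$ transpositions. If $I$
lies in a cycle of length $\ell_I$, then $s_I'$ has a pole of order at most
$1-1/\ell_I$, because $s_I$ is bounded. So the pole of $\varphi$ has order at most
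$\sum_I(1-1/\ell_I)\le q\binom{m-2}{k-1}$. Adding these orders to the order of
growth at infinity proves (\ref{one}).

For these weights and almost every $A$, the solution generates an extension of
$K(A)$ of degree (\ref{one}). It is therefore $r$-explicit for some $r<2D(m,k)$.
For $m\le3$ the number (\ref{one}) equals $D(m,k)$, so Theorem \ref{main} is sharp
there. We do not know whether (\ref{one}) is the least value of $d(W,k)$ over all
positive $W$ of rank at least two when $m\ge4$.

\end{document}
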